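\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}

\title{Distortion-Power Tradeoffs in Sensor Networks Without Cooperation or Feedback:\\
The Exact Worst-Case Gap to the Cut-Set Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ sensors that take noiseless samples of a random process and
send them to a collector node over a Gaussian multiple access channel, without
cooperation or feedback. By the cut-set bound, the mean squared error is at
least $D_p(C)$, where $D_p$ is the distortion-rate function of the process and
$C$ is the capacity under full cooperation. We determine exactly how loose this
bound can be. Let the process have any distribution, subject to a H\"older
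condition on its paths and to at most polynomial decay of $D_p$, and let the sum
power be proportional to $N^{\beta}$ with $\beta>-1$. For every $a>1$, we show
that the upper limit, as $N\to\infty$, of the ratio of the minimum distortion to
$D_p(C/a)$ is at most $a\log\frac{a}{a-1}$. We also construct one such process
for which equality holds for every $a$, with a converse that covers all joint
source-channel codes of all block lengths. In particular, the worst-case loss is
a factor $e/(e-1)$ in capacity and in distortion simultaneously. The same curve
is the exact worst-case loss of multiterminal source coding relative to joint
encoding, over all finite-variance sources and all numbers of encoders.
\end{abstract}

\section{Introduction}

A dense sensor network observes a random process through many nodes, each of
which sees a single sample. The natural benchmark for such a network is a system
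in which one encoder sees the whole process and drives all of the antennas. That
system achieves the distortion $D_p(C)$, where $D_p$ is the distortion-rate
function of the process and $C$ is the beamforming capacity. This is the cut-set
bound. In this paper, we ask how much of this performance can be lost when the
sensors act separately, and we answer the question without assuming that the
process is Gaussian, Markovian or stationary.

Liu and Ulukus \cite{LU1} showed that the cut-set bound has the correct order for
the Gauss-Markov process, when the sensors can hear each other and the sum power
lies in a medium range. They left the case of small power open, and expected
their result to hold for more general Gaussian processes. In \cite{LU2}, they
extended it to Gaussian processes with polynomially decaying eigenvalues and
regular eigenfunctions. Both papers evaluate a lower and an upper bound
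separately through the Karhunen-Lo\`eve expansion. Here, we compare the
achievable distortion with $D_p$ directly. The resulting factor does not depend
on the process, and it is the best possible.

Marco \emph{et al.} \cite{Marco} observed that the sum rate of identical scalar
quantizers diverges as the sensors become dense. Kashyap \emph{et al.}
\cite{Kashyap} and Neuhoff and Pradhan \cite{NP} showed that Berger-Tung coding
\cite{Berger,Tung} keeps the sum rate bounded for stationary Gaussian processes.
The bound of \cite{Kashyap} on the excess rate depends on the autocorrelation
function and on the distortion. For general sources, Zamir \cite{Zamir} bounded
the rate loss of Wyner-Ziv coding by half a bit per real dimension, but a bound
of this kind grows with the number of sensors. We bound the loss by
multiplicative factors that depend on neither the source nor the number of
sensors.

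Source coding alone does not settle the question, because separation fails for
correlated sources on a multiple access channel \cite{CES}. Gastpar and Vetterli
\cite{GV} and Nazer and Gastpar \cite{NG} showed that letting the channel add the
signals of the sensors can be much better than sending separate messages. A
converse has to cover all schemes of this type. Converses such as those of
Lapidoth and Tinguely \cite{LT} and Kang and Ulukus \cite{KU} limit the
correlation between the channel inputs. Our converse grants the sensors the full
beamforming capacity, and shows that they must spend part of it on information
that does not reduce the distortion.

Our main result is as follows. Let $D^N$ be the minimum distortion of $N$ sensors
without cooperation or feedback. Let $\mathcal S$ be the class of processes that
satisfy a H\"older condition and whose distortion-rate function decays at most
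polynomially. For a range of power constraints that includes $P(N)=N^\beta$ for
every $\beta>-1$, and for every $a>1$,
\begin{align}
\max_{S\in\mathcal S}\ \limsup_{N\to\infty}\ \frac{D^N}{D_p(C/a)}
= b(a), \qquad b(a)\triangleq a\log\frac{a}{a-1}. \label{main}
\end{align}
The function $b$ decreases from $\infty$ to $1$, and $b(a)=a$ at
$a=e/(e-1)\approx 1.58$. Hence, the cut-set bound itself can be loose by an
unbounded factor, while a constant-factor concession in capacity always makes it
tight within a constant. In particular, it gives the correct scaling law for
every process in $\mathcal S$ whose distortion-rate function obeys a power law.

Several ingredients come from earlier work. The upper bound combines Zamir's
test channel inequality \cite{Zamir}, which was applied to sensor networks in
\cite{Kashyap}, with the relation between mutual information and estimation
error of Guo, Shamai and Verd\'u \cite{GSV}. Coherent transmission by neighboring
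sensors appears in the work of Bajwa, Sayeed and Nowak \cite{BSN}. The exponential
weights in both bounds, and the constant $e/(e-1)$, are those of the randomized
ski rental problem \cite{Karlin}. The main new step is the converse for additive
channels in Section \ref{seclower}. It writes the law of each interfering sensor
as a mixture, a device that resembles the privacy blanket of \cite{Balle}.

\section{System Model} \label{secmodel}

The collector node reconstructs a real random process $S(t)$, $0\le t\le T_0$,
under the distortion measure
\begin{align}
d(s,\hat s)=\frac{1}{T_0}\int_0^{T_0}\left(s(t)-\hat s(t)\right)^2dt .
\end{align}
The distortion-rate function $D_p(R)$ is the infimum of $E[d(S,\hat S)]$ over all
$\hat S$ with $I(S;\hat S)\le R$. All logarithms are natural.

There are $N\ge2$ sensors, at positions $t_i=(i-1)T_0/(N-1)$. A code of block
length $n$ operates on $n$ independent realizations of the process and uses the
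channel $n$ times. Sensor $i$ maps its $n$ samples to a vector
$X_i\in\mathbb R^n$, and the collector node receives
\begin{align}
Y=h\sum_{i=1}^N X_i+Z, \qquad \sum_{i=1}^N E\|X_i\|^2\le nP(N),
\end{align}
where $h>0$ is a constant and $Z$ is an independent standard Gaussian vector. Let
$D^N$ be the infimum of the expected distortion per realization over all $n$ and
all codes.

In the network of \cite{LU1}, the sensors may also listen to each other and to
the collector node. We denote the minimum distortion of that network by
$D^N_{\rm co}$. The cut-set bound \cite{LU1} reads
\begin{align}
D_p(C_u^N)\le D^N_{\rm co}\le D^N, \qquad
C_u^N=\frac12\log\left(1+h^2NP(N)\right). \label{cutset}
\end{align}
Our upper bounds therefore apply to both networks. Our lower bound applies only
to $D^N$.

The class $\mathcal S$ consists of the processes that satisfy two conditions.
\begin{itemize}
\item[(A1)] There are $H\in(0,1]$ and a random variable $G$ with $E[G^4]<\infty$,
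such that $|S(t)|\le G$ and $|S(t)-S(u)|\le G|t-u|^H$ for all $t,u$.
\item[(A2)] There is $\gamma>0$ such that $D_p(R)\ge R^{-\gamma}$ for all large $R$.
\end{itemize}
By Kolmogorov's continuity theorem, (A1) holds for every zero-mean Gaussian
process with a H\"older continuous autocorrelation function. Condition (A2) is
used only to make polynomially small errors negligible.

We call the power constraint \emph{admissible} if
\begin{align}
C_u^N\to\infty,\qquad C_u^{N+1}/C_u^N\to1,\qquad \log C_u^N=o(\log N).
\end{align}
Every $P(N)$ proportional to $N^\beta$ with $\beta>-1$ is admissible. This
includes a constant total power and a constant power per sensor.

\section{The Relabeled Zipf Process} \label{seczipf}

We now construct the process that attains the maximum in (\ref{main}). It is built
from a discrete source whose symbols follow a Zipf-like law on a randomly
relabeled alphabet. Frequent symbols are cheap to describe and rare symbols are
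expensive. A joint encoder can describe only the frequent ones, but a single
sensor does not know which kind it has observed.

Fix an integer $k\ge16$. For $u=0,1,\ldots,k^3-1$, \emph{cell} $u$ has \emph{level}
$\ell(u)=\lfloor u/k\rfloor+1$ and contains $k^{\ell(u)}$ \emph{ranks}. We list
the cells in order and number all of the ranks consecutively as $1,\ldots,Q$,
where $Q=Q(k)$. Let
\begin{align}
\theta=e^{-1/k},\qquad \rho=(\theta/k)^{1/k}.
\end{align}
Then $\rho<1$, and $\rho\to1$ as $k\to\infty$. Let $\pi$ be the probability
distribution that gives every rank in cell $u$ a mass proportional to $\rho^u$.

Let $J\in\{1,\ldots,k^2\}$ be the level of a rank drawn from $\pi$. Since
$k\rho^k=\theta$, the probability $\Pr(J=\ell)$ is proportional to $\theta^\ell$.
Thus, $J/k$ converges in distribution to a unit exponential random variable, and
\begin{align}
\Pr(J>\ell)=\frac{\theta}{1-\theta}\Pr(J=\ell)-\frac1{e^k-1},
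\qquad k-1\le\frac{\theta}{1-\theta}\le k . \label{hazard}
\end{align}

The \emph{$(k,B)$ source} is defined as follows. Let the labeling $\Phi$ be a
uniformly distributed permutation of $\{1,\ldots,Q\}$. Let $A_1,\ldots,A_B$ be
independent ranks with law $\pi$, independent of $\Phi$. The source symbols are
\begin{align}
V_i=\Phi(A_i),\qquad i=1,\ldots,B.
\end{align}
The labeling and the ranks are drawn afresh in every realization.

\begin{Lem} \label{lemjoint}
Fix $x>0$ and let $\psi(x)=1-e^{-x}-xe^{-x}$. The $(k,B)$ source has a description
of entropy at most
\begin{align}
\log Q!+\left(\psi(x)+o(1)\right)Bk\log k
\end{align}
from which each $V_i$ is either recovered or declared erased, the latter with
probability $e^{-x}+o(1)$. The $o(1)$ terms vanish as $k\to\infty$, uniformly in $B$.
\end{Lem}
\begin{IEEEproof}
Describe $\Phi$, the cell of every $A_i$, and the position of $A_i$ in its cell
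whenever its level is at most $xk$. The entropy is at most
$\log Q!+B\left(3+E[J\,1\{J\le xk\}]\right)\log k$. The claims follow from the
limit law of $J/k$, since $\int_0^xye^{-y}dy=\psi(x)$.
\end{IEEEproof}

Next, we place a sequence of these sources on $[0,T_0]$. For every integer
$r\ge Q(16)$, let $k_r$ be the largest $k$ with $Q(k)\le r$, and let
\begin{align}
Q_r=Q(k_r),\qquad B_r=2^{r^2},\qquad \Lambda_r=B_rk_r\log k_r .
\end{align}
\emph{Stage} $r$ is the interval $[2^{-r}T_0,2^{1-r}T_0]$. We divide it into $B_r$
\emph{groups}, each made of $Q_r$ subintervals of width
$w_r=2^{-r}T_0/(B_rQ_r)$. Each stage has its own independent $(k_r,B_r)$ source.
On subinterval number $V_i$ of group $i$, the process $S^*$ is the tent function
that has slopes $\pm1$ and vanishes at both ends. Everywhere else, $S^*$ is zero.
The energy of stage $r$, normalized by $T_0$, is
\begin{align}
\mathcal E_r=\frac{B_rw_r^3}{12T_0}=\frac{2^{-3r}T_0^2}{12B_r^2Q_r^3}. \label{energy}
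\end{align}

The $Q_r$ tents of a group are orthogonal and have equal energy. If $V_i$ has
posterior law $\nu$ given some observation, the least squared error on group $i$,
relative to the energy of one tent, is $1-\sum_v\nu(v)^2\ge1-\max_v\nu(v)$.
Therefore, every estimate based on that observation satisfies
\begin{align}
E[d(S^*,\hat S)]\ge(1-p)\,\mathcal E_r, \label{guess}
\end{align}
where $p$ is the largest probability of guessing $V_i$ from the observation,
averaged over the groups of stage $r$.

\begin{Lem} \label{lemprocess}
The process $S^*$ belongs to $\mathcal S$. For every $x>0$, there are rates $R_r$
such that, as $r\to\infty$,
\begin{align}
R_r=(\psi(x)+o(1))\Lambda_r,\qquad D_p(R_r)\le(e^{-x}+o(1))\,\mathcal E_r .
\label{central}
\end{align}
\end{Lem}
\begin{IEEEproof}
The paths are bounded and $1$-Lipschitz, so (A1) holds.

For (A2), suppose that $I(S^*;\hat S)\le B_r/2$. Given the labeling of stage $r$
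and the cells of its ranks, its symbols are independent, and each is uniform on
at least $k_r$ values. Fano's inequality gives $B_r/2\ge B_r(p\log k_r-\log2)$.
Since $k_r\ge16$, we get $p\le1/2$, and (\ref{guess}) gives
$D_p(B_r/2)\ge\mathcal E_r/2$. For large $R$, take the first $r$ with $B_r\ge2R$.
Then $B_r\le B_{r-1}^2\le4R^2$, and $D_p(R)\ge\mathcal E_r/2\ge B_r^{-3}\ge R^{-7}$.

To prove (\ref{central}), describe the stages before $r$ exactly, which takes at
most $rB_{r-1}\log r=o(B_r)$ nats. Describe stage $r$ as in Lemma \ref{lemjoint},
noting that $\log Q_r!\le r\log r=o(B_r)$. Reconstruct zero on the erased groups
and on the later stages. By (\ref{energy}), the later stages have total energy
$o(\mathcal E_r)$.
\end{IEEEproof}

\section{A Lower Bound on the Minimum Achievable Expected Distortion} \label{seclower}

\subsection{Arbitrary Additive Channels}

Consider $n$ independent realizations of the $(k,B)$ source, indexed by $j$.
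Encoder $i$ observes $V_i^n=(V_i(1),\ldots,V_i(n))$ and produces a vector
$f_i(V_i^n)$ in a Euclidean space common to all encoders. For
$\mathcal T\subseteq\{1,\ldots,B\}$, let
\begin{align}
Y_{\mathcal T}=\sum_{i\in\mathcal T}f_i(V_i^n)+Z,
\end{align}
where the noise $Z$ is independent of the source and has any distribution. The
decoder receives $Y=Y_{\{1,\ldots,B\}}$. We call this an \emph{additive scheme of
capacity $C$} if
\begin{align}
I(V_1^n,\ldots,V_B^n;Y_{\mathcal T})\le nC\qquad\text{for every }\mathcal T.
\label{cap}
\end{align}
Separate messages of sum rate $C$ are a special case: let $Z=0$, and let $f_i$
write message $i$ in coordinate $i$.

\begin{Theo} \label{theoadditive}
Consider an additive scheme of capacity $C$ for the $(k,B)$ source, of any block
length. Suppose that a decoder, which may be randomized and may know the
labelings, guesses $V_i(j)$ correctly with probability $p$ on average over $i$ and
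$j$. Then
\begin{align}
C\ge\rho B\left[\left((k-1)p-1\right)\log k-k\log2\right]. \label{additive}
\end{align}
In particular, as $k\to\infty$, uniformly in $B$ and in the scheme,
\begin{align}
p\le(1+o(1))\frac{C}{Bk\log k}+o(1). \label{linear}
\end{align}
\end{Theo}

The difficulty is that the other encoders jointly carry information about the
labeling. Their signals might therefore interfere with rare symbols and spare
frequent ones. We exclude this by comparing the scheme with a thinned version of
itself.

In the \emph{thinned system}, each encoder belongs to $\mathcal T$ with probability
$\rho$, independently of everything else, and the observation is
$W=(Y_{\mathcal T},\mathcal T,\Phi(1),\ldots,\Phi(n))$. We cut every cell of level
at least $\ell$ into consecutive \emph{$\ell$-blocks} of $k^\ell$ ranks. Fix $i$
and $j$, and write $A=A_i(j)$. For a cell $F$, let $p(F)$ be the probability that
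the original decoder guesses $V_i(j)$ correctly, given $A\in F$. The next lemma
says that rare symbols are as easy to tell apart in the thinned system as
frequent symbols are in the original one.

\begin{Lem} \label{lemthin}
Let $F$ be a cell of level $\ell$, and let $F'$ be an $\ell$-block in a cell of
higher level. Given $i\in\mathcal T$ and $A\in F'$, a randomized decoder can recover
$A$ from $W$ with probability $p(F)$.
\end{Lem}
\begin{IEEEproof}
List the consecutive $\ell$-blocks from $F$ to $F'$ as $F=F_0,F_1,\ldots,F_q=F'$.
The distribution $\pi$ is constant on each block. Neighboring blocks lie in the
same cell or in neighboring cells, so from one block to the next, this constant
is multiplied by $1$ or by $\rho$. Let $\sigma$ be a permutation of the ranks that
maps $F_0$ onto $F_q$, maps $F_y$ onto $F_{y-1}$ for $1\le y\le q$, and fixes all
other ranks. Then
\begin{align}
\rho\,\pi(\sigma(z))\le\pi(z)\qquad\text{for every rank }z. \label{shift}
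\end{align}

The new decoder computes $\Psi=\Phi(j)\circ\sigma$. Let $\nu'$ and $\nu$ be the laws
of a symbol under the labelings $\Phi(j)$ and $\Psi$, respectively. At the symbol
$v=\Psi(z)$, we have $\nu'(v)=\pi(\sigma(z))$ and $\nu(v)=\pi(z)$. By (\ref{shift}),
\begin{align}
\nu''=\frac{\nu-\rho\nu'}{1-\rho}
\end{align}
is a probability distribution.

For each encoder outside $\mathcal T$, the decoder generates an artificial source
sequence with independent entries. Entry $j$ has law $\nu''$, and every other entry
$j'$ has the law of a symbol under $\Phi(j')$. The decoder applies the encoding
function of that encoder to this sequence, and adds the result to
$Y_{\mathcal T}$. Call the final sum $\tilde Y$.

Now condition on the labelings and average over $\mathcal T$. The sequences that
enter $\tilde Y$ are independent across encoders. For every encoder other than $i$,
the entries are independent, and entry $j$ has law $\rho\nu'+(1-\rho)\nu''=\nu$.
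The symbol $V_i(j)$ is uniform on $\Phi(j)(F')=\Psi(F)$. Moreover, $\Psi$ is
uniformly distributed and independent of the other labelings. Hence, $\tilde Y$,
$V_i(j)$ and the labelings, with $\Psi$ in place of $\Phi(j)$, have exactly the
joint law of $Y$, $V_i(j)$ and the labelings in the original system given
$A\in F$. The original decoder, run on these inputs, returns $V_i(j)$ with
probability $p(F)$. Applying $\Phi(j)^{-1}$ gives $A$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{theoadditive}]
The ranks $A_i(j)$ are mutually independent, and independent of $\mathcal T$ and
of the labelings. The output depends on the ranks and labelings only through the
symbols. Thus, (\ref{cap}) gives
\begin{align}
nC\ge I\left(\{A_i(j)\}_{i,j};W\right)\ge\sum_{i,j}I(A_i(j);W)
\ge\rho\sum_{i,j}I(A_i(j);W\mid i\in\mathcal T). \label{sum}
\end{align}

Fix $i$ and $j$. Let $p_{ij}$ be the probability that the original decoder guesses
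$V_i(j)$, and let $p_\ell$ be this probability given that $A$ has level $\ell$. Some
cell $F$ of level $\ell$ has $p(F)\ge p_\ell$.

We expand $I(A;W\mid i\in\mathcal T)$ by the chain rule, revealing first the cell of
$A$ and then the successively smaller blocks that contain it. Given that $A$ lies
in an $\ell$-block $F'$, its $(\ell-1)$-block is uniform on $k$ values. If $F'$ lies
in a cell of level higher than $\ell$, Lemma \ref{lemthin} shows that this value can
be guessed from $W$ with probability at least $p_\ell$. By Fano's inequality, the
corresponding conditional mutual information is at least $p_\ell\log k-\log2$.
Such blocks $F'$ have total probability $\Pr(J>\ell)$. Dropping all other terms of
the expansion,
\begin{align}
I(A;W\mid i\in\mathcal T)
&\ge\sum_{\ell=1}^{k^2}\Pr(J>\ell)\left(p_\ell\log k-\log2\right) \nonumber\\
&\ge\left((k-1)p_{ij}-1\right)\log k-k\log2 .
\end{align}
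The second line follows from (\ref{hazard}), from
$\sum_\ell\Pr(J=\ell)p_\ell=p_{ij}$, and from $k^2\le e^k-1$. Substituting into
(\ref{sum}) proves (\ref{additive}). Since $\rho\to1$, (\ref{linear}) follows.
\end{IEEEproof}

\subsection{The Relabeled Zipf Process}

For $a>1$, let $x_a=\log\frac a{a-1}$. Then
\begin{align}
a(1-e^{-x_a})=1,\qquad b(a)=ax_a,\qquad 1-a\psi(x_a)=b(a)e^{-x_a}. \label{algebra}
\end{align}

\begin{Theo} \label{theolower}
For the process $S^*$, every admissible power constraint, and every $a>1$,
\begin{align}
\limsup_{N\to\infty}\frac{D^N}{D_p(C_u^N/a)}\ge b(a).
\end{align}
\end{Theo}
\begin{IEEEproof}
Take the rates $R_r$ of Lemma \ref{lemprocess} with $x=x_a$, and let $N_r$ be the
first $N$ with $C_u^N\ge aR_r$. By admissibility,
$C_u^{N_r}=(a\psi(x_a)+o(1))\Lambda_r$.

Consider any code for $N_r$ sensors. The samples taken inside group $i$ of stage $r$
are functions of $V_i^n$. Let $f_i(V_i^n)$ be $h$ times the sum of the signals of
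these sensors. The signals of the remaining sensors are independent of stage $r$,
so we may regard them as randomization at the decoder. By the Cauchy-Schwarz
inequality,
\begin{align}
E\Big\|\sum_{i\in\mathcal T}f_i(V_i^n)\Big\|^2\le nh^2N_rP(N_r)
\end{align}
for every $\mathcal T$. Hence, we have an additive scheme of capacity $C_u^{N_r}$.
From (\ref{guess}), (\ref{linear}) and (\ref{algebra}),
\begin{align}
D^{N_r}\ge\left(1-a\psi(x_a)-o(1)\right)\mathcal E_r
=\left(b(a)e^{-x_a}-o(1)\right)\mathcal E_r .
\end{align}
On the other hand, $D_p(C_u^{N_r}/a)\le D_p(R_r)\le(e^{-x_a}+o(1))\mathcal E_r$.
\end{IEEEproof}

\section{An Upper Bound on the Minimum Achievable Expected Distortion} \label{secupper}

\subsection{Arbitrary Random Vectors}

Let $V=(V_1,\ldots,V_m)$ now be any real random vector with $E\|V\|^2<\infty$. For
$s\ge0$, consider the test channel $U=\sqrt s\,V+Z$, where $Z$ is an independent
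standard Gaussian vector, and let
\begin{align}
I(s)=I(V;U),\qquad \mmse(s)=E\left\|V-E[V|U]\right\|^2 .
\end{align}
For every such $V$, we have $2I'(s)=\mmse(s)$ \cite[Theorem 2]{GSV}.

\begin{Lem} \label{lemski}
Suppose that $I(V;\hat V)\le R$ and $E\|V-\hat V\|^2\le D$, and let $a>1$. For every
$\lambda>0$, there is $s\ge0$ with
\begin{align}
2I(s)+\lambda\mmse(s)\le2aR+\lambda b(a)D. \label{lagrange}
\end{align}
Consequently, $(aR,b(a)D)$ lies in the closed convex hull of the set of pairs that
are coordinatewise at least $(I(s),\mmse(s))$ for some $s$.
\end{Lem}
\begin{IEEEproof}
Take $Z$ independent of $(V,\hat V)$, and let $\mathsf h$ denote differential
entropy. As in \cite{Zamir},
\begin{align}
I(s)\le I(V;\hat V)+I(V;U|\hat V)
\le R+\mathsf h(U-\sqrt s\,\hat V)-\mathsf h(Z)\le R+\frac{sD}2 . \label{zamir}
\end{align}
The derivative of $2\lambda e^{s/\lambda}I(s)$ is
$e^{s/\lambda}\left(2I(s)+\lambda\mmse(s)\right)$, and $I(0)=0$. Therefore, by
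(\ref{algebra}) and (\ref{zamir}),
\begin{align}
\int_0^{\lambda x_a}\left(2I(s)+\lambda\mmse(s)\right)
\frac{e^{s/\lambda}}{\lambda(e^{x_a}-1)}\,ds
=2aI(\lambda x_a)\le2aR+\lambda b(a)D .
\end{align}
The weight in the integral is a probability density, which proves (\ref{lagrange}).

The closed convex hull in the statement is upward closed and lies in the
nonnegative orthant. A point outside such a set is strictly separated from it by
a linear functional with nonnegative coefficients, and a small perturbation makes
all of the coefficients positive. For the point $(aR,b(a)D)$, this would
contradict (\ref{lagrange}).
\end{IEEEproof}

We need a form of the Berger-Tung theorem that has an explicit block length and
tolerates rounding of the samples. We derive it from the Poisson matching lemma of
Li and Anantharam \cite[Lemma 2]{LA}, by iterating their Wyner-Ziv construction.
That lemma states the following. Given a $\sigma$-finite reference measure, there
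is a Poisson process from which every probability density $f$ selects a point
$\tilde U_f$ of law $f$. Suppose that $f$ depends on data independent of the
Poisson process, and that a density $g$ depends on these data and on $\tilde U_f$.
Then, given the data and $\tilde U_f$, the probability that
$\tilde U_g\ne\tilde U_f$ is at most $\min\{1,f(\tilde U_f)/g(\tilde U_f)\}$.

\begin{Lem} \label{lemcode}
Let $V^n$ consist of $n$ independent copies of $V$, where $E[V_i^2]\le v$. Let
$U_i(j)=\sqrt{s_{ij}}\,V_i(j)+Z_i(j)$, with independent standard Gaussian noises
and $0\le s_{ij}\le\bar s$. Let $\phi_i$ be functions with $|\phi_i(y)-y|\le\Delta$,
and let $0<\epsilon\le1$. There is a code with common randomness in which encoder
$i$ reads only $\phi_i(V_i(1)),\ldots,\phi_i(V_i(n))$ and sends one of $M_i$
messages. The $M_i$ do not depend on the $\phi_i$, and
\begin{align}
\sum_{i=1}^m\log M_i\le I(V^n;U^n)+m(3n\epsilon+1). \label{size}
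\end{align}
The output $\hat U^n$ of the decoder can be coupled with $(V^n,U^n)$ so that
\begin{align}
\Pr(\hat U^n\ne U^n)\le\frac{13m(1+\bar sv)}{n\epsilon^2}+2m\Delta\sqrt{mn\bar s}.
\label{error}
\end{align}
\end{Lem}
\begin{IEEEproof}
Write $U_i$ and $Z_i$ for the length-$n$ vectors of encoder $i$. Let $\varphi$ be
the standard Gaussian density on $\mathbb R^n$, and let $g_i$ be the conditional
density of $U_i$ given $U_1,\ldots,U_{i-1}$. Define
\begin{align}
\alpha_i=-\log g_i(U_i|U_1,\ldots,U_{i-1}),\qquad \zeta_i=-\log\varphi(Z_i).
\end{align}
The numbers $E\alpha_i-E\zeta_i$ are nonnegative and sum to $I(V^n;U^n)$. Thus,
$M_i=\lceil\exp(E\alpha_i-E\zeta_i+3n\epsilon)\rceil$ satisfies (\ref{size}).

The variance of $\zeta_i$ is $n/2$. The variable $\alpha_i$ is a sum of $n$
independent terms $-\log g(U_i(j))$, where $g$ is a scalar conditional density.
These terms are nonnegative because $g\le(2\pi)^{-1/2}$. Let $g_0(y)=e^{-|y|}/2$.
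The ratio $g_0/g$, evaluated at $U_i(j)$, has mean at most $1$. By Markov's
inequality, the positive part of its logarithm has second moment at most $2$.
Since $-\log g(y)=|y|+\log2+\log(g_0(y)/g(y))$, we obtain
\begin{align}
\operatorname{Var}(\alpha_i)\le3n\left(1+\bar sv+(\log2)^2+2\right)\le11n(1+\bar sv).
\end{align}

Each encoder shares an independent Poisson process with the decoder, for the space
$\mathbb R^n\times\{1,\ldots,M_i\}$. Let $\mu_i$ be the vector with entries
$\sqrt{s_{ij}}\,\phi_i(V_i(j))$. Encoder $i$ selects $(U_i',W_i)$ using the density
$\varphi(u-\mu_i)/M_i$, and sends $W_i$. By Pinsker's inequality, the laws of
$(V^n,U'^n)$ and $(V^n,U^n)$ are within total variation distance
$\tau=\Delta\sqrt{mn\bar s}$. For $i=1,\ldots,m$, the decoder selects $\hat U_i$
using the density $g_i(u|\hat U_1,\ldots,\hat U_{i-1})1\{w=W_i\}$.

Let $\alpha_i'$ be $\alpha_i$ evaluated at $U'^n$, and let
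$\zeta_i'=-\log\varphi(U_i'-\mu_i)$, which has the law of $\zeta_i$. By the Poisson
matching lemma and Chebyshev's inequality, the first error occurs at step $i$ with
probability at most
\begin{align}
E\min\{1,e^{\alpha_i'-\zeta_i'}/M_i\}
&\le\Pr(\alpha_i'>E\alpha_i+n\epsilon)+\Pr(\zeta_i'<E\zeta_i-n\epsilon)+e^{-n\epsilon}
\nonumber\\
&\le\frac{13(1+\bar sv)}{n\epsilon^2}+\tau .
\end{align}
We sum over $i$, and add $\tau$ for coupling $U'^n$ with $U^n$ given $V^n$.
\end{IEEEproof}

To convert (\ref{error}) into a bound on distortion, we clip every estimate to an
interval $[-L,L]$. If $\tilde y$ is the clipped version of an estimate $\hat y$ of
$y$, then
\begin{align}
|\tilde y-y|\le|\hat y-y|+(|y|-L)^+ . \label{clip}
\end{align}
Moreover, an error event of probability $P_e$ changes a clipped estimate by at most
$2L\sqrt{P_e}$ in root mean square.

\begin{Theo} \label{theosource}
Let $V$ be any random vector with finite variances. Suppose that
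$I(V;\hat V)\le R$ and $E(V_i-\hat V_i)^2\le D_i$ for $i=1,\ldots,m$. Then, for every
$a>1$, $m$ separate encoders can approach the sum rate $aR$ and the distortions
$b(a)D_1,\ldots,b(a)D_m$ simultaneously.
\end{Theo}
\begin{IEEEproof}
Let $\lambda_1,\ldots,\lambda_m>0$. Apply (\ref{lagrange}) with $\lambda=1$ to the
vector with entries $\sqrt{\lambda_i}\,V_i$. This gives a test channel whose mutual
information $R'$ and estimation errors $D_i'$ satisfy
\begin{align}
2R'+\sum_i\lambda_iD_i'\le2aR+\sum_i\lambda_i\,b(a)D_i .
\end{align}
The point $(R',D_1',\ldots,D_m')$ is achievable. Indeed, use Lemma \ref{lemcode}
with $\Delta=0$ and clipped conditional means, let $n\to\infty$, and then let
$\epsilon\to0$ and $L\to\infty$. The achievable region is closed, convex and upward
closed, and lies in the nonnegative orthant. The separation argument in the proof
of Lemma \ref{lemski} now gives the claim.
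\end{IEEEproof}

\subsection{H\"older Continuous Random Processes}

Sensors that take turns on the channel deliver only $\frac12\log(1+h^2P(N))$ nats
per channel use. To recover the missing factor of $N$ inside the logarithm, we let
nearby sensors round their samples to the same values and transmit coherently.
Write $\|S-S'\|=(E[d(S,S')])^{1/2}$, and let
\begin{align}
\omega_N=\sup_{|t-u|\le T_0/(N-1)}\left(E\left(S(t)-S(u)\right)^2\right)^{1/2}.
\end{align}

\begin{Theo} \label{theoupper}
Let $S$ satisfy (A1), and let $\kappa>0$. There is a constant $c$, depending only on
$\kappa$ and the process, with the following property. For all $N$ and $P(N)$ such
that $C=C_u^N\ge c$, and all $a>1$ and $R\ge0$ such that $aR\le C-c\log C$,
\begin{align}
\sqrt{D^N}\le\sqrt{b(a)D_p(R)}
+\left(1+\sqrt{b(a)}\right)\left(\omega_N+cC^{-\kappa}\right). \label{finite}
\end{align}
\end{Theo}
\begin{IEEEproof}
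Throughout, $C$ is large, and the implied constants depend only on $\kappa$ and the
process.

\emph{Sampling.} Divide $[0,T_0]$ into $m_0=\lceil C^{\kappa/H}\rceil$ equal
intervals. In each interval that contains a sensor, choose one sensor as its
\emph{head}. Let the heads be at $u_1,\ldots,u_m$, where $m\le m_0$. Assign each
position $t$ to the head of the interval that contains its nearest sensor, and let
$v_iT_0$ be the measure of the set assigned to head $i$. The step process
$\bar S$ that equals $S(u_i)$ on this set satisfies
\begin{align}
\eta\triangleq\|S-\bar S\|\le\omega_N+O(C^{-\kappa}).
\end{align}
Let $V_i=\sqrt{v_i}\,S(u_i)$, so that the distortion between step functions is the
squared Euclidean distance between such vectors. If $I(S;\hat S)\le R$, projecting
$\hat S$ onto the step functions gives $\hat V$ with $I(V;\hat V)\le R$ and
$E\|V-\hat V\|^2\le(\|S-\hat S\|+\eta)^2$.

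\emph{Source code.} By Lemma \ref{lemski} and Carath\'eodory's theorem, some mixture
of at most three values of $s$ has average mutual information at most $aR+1$, and
average estimation error at most $b(a)(\sqrt{D_p(R)}+\eta)^2+C^{-2\kappa}$. We
replace each value above $\bar s=m_0C^{2\kappa}$ by $\bar s$. This does not increase
the mutual information, and $\mmse(\bar s)\le m/\bar s\le C^{-2\kappa}$. For a block
length $n\ge C^{2\kappa}$, we round the three weights down to multiples of $1/n$, and
use $s=0$ for the remaining realizations, of which there are at most three. We obtain
test channels with $I(V^n;U^n)\le n(aR+1)$. Their conditional mean estimate
$S^\circ$ of $\bar S$ satisfies, with distortions averaged over the block,
\begin{align}
\|S-S^\circ\|\le\eta+\sqrt{b(a)}\left(\sqrt{D_p(R)}+\eta\right)+O(C^{-\kappa}).
\label{ideal}
\end{align}

Every sensor rounds each of its samples $y$ to $\Delta\lfloor y/\Delta+\xi\rfloor$,
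where $\xi$ is common to all sensors and uniform on $[0,1]$. For each value of $\xi$,
we apply Lemma \ref{lemcode} with $\epsilon=1/m$ to the rounded samples of the heads.
We choose first $n\ge mC$, and then $1/\Delta$, to be sufficiently large fixed powers
of $\lceil C\rceil$. The probability in (\ref{error}) is then $O(C^{-4\kappa})$.

\emph{Clusters.} Cluster $i$ consists of the sensors within distance
$\delta\le T_0/2$ of head $i$; different clusters may overlap. Its size satisfies
$N_i\ge\delta N/(2T_0)$. Every member runs encoder $i$ on its own rounded samples.
By (A1), the samples of a cluster in one realization lie in an interval of length
$2G\delta^H$. Therefore, the probability that the rounded samples disagree in some
cluster and some realization is at most $2mnE[G]\delta^H/\Delta$. We choose
$1/\delta$ to be a large fixed power of $C$, so that this probability is
$O(C^{-4\kappa})$. Outside this event, all members of a cluster hold the same message.

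\emph{Channel code.} The clusters take turns, and send their messages in base
\begin{align}
K=\left\lceil\frac1{2C}\sqrt{\frac{\delta h^2NP(N)}{2T_0}}\,\right\rceil .
\end{align}
To send a digit $q\in\{0,\ldots,K-1\}$, each member of cluster $i$ transmits
$2Cq/(hN_i)$. The total power is at most $4C^2(K-1)^2/(h^2N_i)\le P(N)$ in every
channel use, whether or not the members agree. When they agree, the collector node
receives $2Cq$ plus noise. Rounding then recovers all digits, except with
probability at most $2ne^{-C^2/2}=O(C^{-4\kappa})$.

Since $h^2NP(N)=e^{2C}-1$, we have $C-O(\log C)\le\log K\le C$. By (\ref{size}) and
$n\ge mC$, the number of channel uses is at most
\begin{align}
\frac{n(aR+1)+3n+m}{\log K}+m\le\frac{n(aR+6)}{\log K}\le n,
\end{align}
provided that $c$ is large enough.

\emph{Reconstruction.} The collector node applies the estimator $S^\circ$ to
$\hat U^n$, and clips the result at $L=C^\kappa$. By (\ref{clip}) and
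$(G-L)^+\le G^2/L$, clipping adds $O(C^{-\kappa})$ to (\ref{ideal}). The three error
events have total probability $P_e=O(C^{-4\kappa})$, and add
$2L\sqrt{P_e}=O(C^{-\kappa})$. This gives (\ref{finite}) on average over the common
randomness. The power constraint holds for every value of that randomness, so we may
fix a value that does at least as well as the average.
\end{IEEEproof}

\section{Comparison of Lower and Upper Bounds} \label{seccompare}

The two bounds meet, which gives the result announced in (\ref{main}).

\begin{Theo} \label{theomain}
Consider the network without cooperation or feedback, under an admissible power
constraint. For every $a>1$ and every process in $\mathcal S$,
\begin{align}
\limsup_{N\to\infty}\frac{D^N}{D_p(C_u^N/a)}\le a\log\frac a{a-1}. \label{final}
\end{align}
For the process $S^*\in\mathcal S$, equality holds for every $a>1$, and
$\limsup_{N\to\infty}D^N/D_p(C_u^N)=\infty$.
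\end{Theo}
\begin{IEEEproof}
Write $C=C_u^N$. Apply Theorem \ref{theoupper} with $\kappa=\gamma$ and $R=C/a$, and
with $a(1-c\log C/C)$ in place of $a$. This number tends to $a$, and $b$ is
continuous. By (A1) and admissibility, $\omega_N=O(N^{-H})=o(C^{-\gamma})$. By (A2),
$\sqrt{D_p(C/a)}\ge C^{-\gamma/2}$ for large $N$. Hence, the last term of
(\ref{finite}) is negligible, and (\ref{final}) follows. Equality for $S^*$ is
Theorem \ref{theolower}. The last claim follows because $D_p(C)\le D_p(C/a)$, and
$b(a)\to\infty$ as $a\downarrow1$.
\end{IEEEproof}

The scheme of Theorem \ref{theoupper} is digital, and its clusters never transmit at
the same time. Theorem \ref{theomain} shows that analog transmission, lattice codes
and computation over the air cannot improve on its worst-case guarantee, although
they may help for particular processes.

The same comparison settles the source coding problem.

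\begin{Cor}
For every $a>1$, $b(a)$ is the smallest factor for which Theorem \ref{theosource}
holds for all $m$ and all $V$. For $a=1$, no finite factor suffices.
\end{Cor}
\begin{IEEEproof}
Apply the statement to the $BQ$ indicator variables $1\{V_i=v\}$ of the $(k,B)$
source, with $B=Q!$ and $k\to\infty$. By Lemma \ref{lemjoint}, joint encoding at rate
$R=(\psi(x_a)+o(1))Bk\log k$ gives total squared error $(e^{-x_a}+o(1))B$. Separate
encoders of sum rate $aR$ form an additive scheme of capacity $aR$. By (\ref{linear}),
(\ref{algebra}) and the argument for (\ref{guess}), their total squared error is at
least $(b(a)e^{-x_a}-o(1))B$. Finally, a factor valid for $a=1$ would be valid for all
$a>1$, but $b(a)$ is unbounded.
\end{IEEEproof}

We end with the consequences for the scaling laws of \cite{LU1,LU2}. Suppose that $S$
satisfies (A1) and $D_p(R)=\Theta(R^{-\gamma})$ for some $\gamma>0$. Then, by
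(\ref{cutset}) and (\ref{final}), both $D^N$ and $D^N_{\rm co}$ are
\begin{align}
\Theta\left(\left(\log(NP(N))\right)^{-\gamma}\right)
\end{align}
under every admissible power constraint. Thus, the scaling law requires neither a
Gaussian process nor cooperation, and it extends to every $P(N)=N^\beta$ with
$\beta>-1$.

For the Gauss-Markov process, $D_p(R)=\Theta(R^{-1})$ and $\omega_N^2=O(N^{-1})$.
Whenever $NP(N)\to\infty$, Theorem \ref{theoupper} gives
\begin{align}
D^N=O\left(\max\left(N^{-1},\left(\log(NP(N))\right)^{-1}\right)\right).
\end{align}
This matches the lower bound of \cite{LU1}, including in the \emph{small},
\emph{large} and \emph{very large} power regions that were left unresolved there.

\section{Conclusion}

We determined the worst-case gap between the cut-set bound and the optimal distortion
of a dense sensor network with noiseless samples and no cooperation or feedback. Over
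H\"older continuous processes whose distortion-rate functions decay at most
polynomially, and under admissible power constraints, conceding a factor $a$ in
capacity leaves a factor of exactly $a\log\frac a{a-1}$ in distortion. The same curve
governs multiterminal source coding under squared error.

Our extremal process is neither Gaussian nor stationary, and it attains the bound along
a subsequence of network sizes, so smaller factors may hold on narrower classes. The
proof of Lemma \ref{lemthin} uses the fact that removing one encoder does not change
the signals of the others, and this fails in the presence of feedback. We do not know
whether feedback improves the worst-case curve.

\end{document}
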